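# A Dimension-Counting Proof of the Drineas–Mahoney Tensor Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the theorem of Drineas and Mahoney on approximating a $d$-mode tensor $\mathcal A$ by projecting it, along each mode, onto randomly sampled columns of the corresponding unfolding $A_{[i]}$. For single-pass sampling, the theorem states that with high probability

$$\|\mathcal A-\tilde{\mathcal A}\|_F\le\sum_{i=1}^d\|A_{[i]}-(A_{[i]})_{k_i}\|_F+d\epsilon\|\mathcal A\|_F ,$$

and it has a companion bound for multi-pass sampling. The proof rests on one observation. While the error is too large, the next Gram–Schmidt vector of the sample has, on average, a substantial squared projection onto the best $k$-dimensional subspace; but these squared projections sum to at most $k$. No approximate matrix multiplication, perturbation theory, estimation of singular vectors, or amplification by repetition is needed. Both bounds are obtained with their original constants and failure probabilities. The number of columns required drops from order $k\log(1/\delta)/\epsilon^2$ to order $(k+\log(1/\delta))/\epsilon^2$, where $\delta$ is the failure probability for one mode and one round.

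## 1 Introduction

This section fixes the tensor notation (Section 1.1), recalls the two column sampling procedures (Section 1.2), and states the theorem to be proved (Section 1.3). Section 1.4 describes the rest of the paper.

### 1.1 Review of Notation

For a matrix $A$, we write $A^{(j)}$ for its $j$-th column, $A^+$ for its pseudoinverse, and $A_k$ for a best approximation of rank at most $k$. The Euclidean length of a vector $x$ is $|x|$. All projections are orthogonal; in particular, $CC^+$ is the projection onto the column space of $C$. Logarithms are natural. For a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ we need three definitions.

- The *unfolding* $A_{[i]}$ is the matrix with $n_i$ rows whose columns are obtained from $\mathcal A$ by fixing every index except the $i$-th.
- For a projection $P$ on $\mathbb R^{n_i}$, the *mode-$i$ product* $\mathcal A\times_iP$ is the tensor whose $i$-th unfolding is $PA_{[i]}$.
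- The *Frobenius norm* $\|\mathcal A\|_F$ is the square root of the sum of the squared entries. It equals $\|A_{[i]}\|_F$ for every $i$.

### 1.2 Randomized Column Selection

Fix $0<\beta\le1$. Call a probability distribution $p_1,\dots,p_n$ *admissible* for an $m\times n$ matrix $A$ if

$$\beta\,|A^{(j)}|^2\le p_j\|A\|_F^2\qquad\text{for all }j. \tag{1}$$

Drineas and Mahoney [7] use two procedures, each of which returns the matrix $C$ of all the columns it draws.

- **SelectColumnsSinglePass** draws $c$ columns of $A$ independently from a distribution admissible for $A$.
- **SelectColumnsMultiPass** runs for $t$ rounds. Let $E_\ell$ be $A$ minus its projection onto the span of the columns drawn before round $\ell$, so that $E_1=A$. Round $\ell$ draws $c$ columns of $A$ independently from a distribution admissible for $E_\ell$.

**Remark:** Sampling by squared length is due to Frieze, Kannan, and Vempala [10]. The multi-pass procedure is due to Rademacher, Vempala, and Wang [12]; see also [3].

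### 1.3 Statement of the Main Result

The ApproxTensorSVD algorithm of [7] applies one of these procedures to each unfolding $A_{[i]}$, with $c=c_i$, to obtain a matrix $C_{[i]}$. The resulting approximation is

$$\tilde{\mathcal A}=\mathcal A\times_1C_{[1]}C_{[1]}^+\times_2\cdots\times_dC_{[d]}C_{[d]}^+ .$$

**Theorem 1** *Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, let $k_1,\dots,k_d$ be positive integers, and let $\epsilon>0$ and $0<\delta<1$. Suppose that*

$$c_i\ge\frac{2\,(k_i+\log(1/\delta))}{\beta\epsilon^2},\qquad i=1,\dots,d. \tag{2}$$

- *With* SelectColumnsSinglePass, *the following holds with probability at least $1-d\delta$:*

$$\|\mathcal A-\tilde{\mathcal A}\|_F\le\sum_{i=1}^d\|A_{[i]}-(A_{[i]})_{k_i}\|_F+d\epsilon\|\mathcal A\|_F. \tag{3}$$

- *With $t$ rounds of* SelectColumnsMultiPass *and $\epsilon<1$, the following holds with probability at least $1-td\delta$:*

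$$\|\mathcal A-\tilde{\mathcal A}\|_F\le\frac1{1-\epsilon}\sum_{i=1}^d\|A_{[i]}-(A_{[i]})_{k_i}\|_F+d\epsilon^t\|\mathcal A\|_F. \tag{4}$$

**Remark:** Theorem 1 of [7] has the same conclusions, under the hypothesis $c_i\ge4\eta^2k_i/(\beta\epsilon^2)$ with $\eta=1+\sqrt{(8/\beta)\log(1/\delta)}$. That hypothesis implies (2), since $4\eta^2k_i\ge4k_i+32\log(1/\delta)$. The statement above therefore contains the original theorem.

### 1.4 Outline of the Paper

Section 2 proves the two matrix bounds, with the main argument in Section 2.1. Section 3 deduces Theorem 1 and comments on it. None of these proofs relies on a cited result. Section 4 compares the argument with earlier ones and identifies the ideas it borrows, and Section 5 concludes.

## 2 Projecting a Matrix on Sampled Columns

The idea is easiest to see when $A$ has rank $k$. While the error exceeds $\epsilon\|A\|_F$, the next draw enlarges the span of the sample with probability at least $\beta\epsilon^2$, and the span can grow at most $k$ times. For a general matrix we count each new direction fractionally, by its squared projection onto a fixed subspace of dimension at most $k$.

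### 2.1 A Single Round of Sampling

**Theorem 2** *Let $A,B\in\mathbb R^{m\times n}$ with $\operatorname{rank}B\le k$, and let $\epsilon>0$ and $0<\delta<1$. Let $C$ consist of $c\ge2(k+\log(1/\delta))/(\beta\epsilon^2)$ columns of $A$ drawn by* SelectColumnsSinglePass. *Then, with probability at least $1-\delta$,*

$$\|A-CC^+A\|_F\le\|A-B\|_F+\epsilon\|A\|_F. \tag{5}$$

*Proof:* Let $\Pi$ be the projection onto the column space of $B$, so that $\|(I-\Pi)A\|_F=\|(I-\Pi)(A-B)\|_F\le\|A-B\|_F$. Apply Gram–Schmidt to the columns in the order drawn to get $q_1,\dots,q_c$, with $q_s=0$ if the $s$-th column lies in the span of its predecessors. Put $X_s=|\Pi q_s|^2\in[0,1]$. The nonzero $q_s$ are orthonormal, so

$$X_1+\cdots+X_c\le\|\Pi\|_F^2\le k. \tag{6}$$

Condition on the first $s-1$ draws, and let $Q$ be the projection onto the orthogonal complement of their span. If column $j$ is drawn next, then $q_s$ equals $u_j=QA^{(j)}/|QA^{(j)}|$, where $u_j=0$ if $QA^{(j)}=0$. The conditional mean of $X_s$ is thus $\mu_s=\sum_jp_j|\Pi u_j|^2$. For every $j$,

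$$|QA^{(j)}|=\langle u_j,A^{(j)}\rangle=\langle u_j,(I-\Pi)A^{(j)}\rangle+\langle\Pi u_j,A^{(j)}\rangle\le|(I-\Pi)A^{(j)}|+|\Pi u_j|\,|A^{(j)}| .$$

Take the Euclidean norm over $j$, and use the triangle inequality and (1). Since later draws cannot increase the error,

$$\|A-CC^+A\|_F\le\|QA\|_F\le\|A-B\|_F+\sqrt{\mu_s/\beta}\;\|A\|_F. \tag{7}$$

Hence (5) can fail only if $\mu_s>\beta\epsilon^2$ for every $s$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_s}$ is at most $1-\mu_s/2\le e^{-\mu_s/2}$. Averaging over the draws from last to first shows that $M=\prod_{s=1}^ce^{\mu_s/2-X_s}$ has expectation at most $1$. If (5) fails, then (6) gives $M\ge e^{c\beta\epsilon^2/2-k}\ge1/\delta$. By Markov's inequality, this has probability at most $\delta$. ◇

### 2.2 Several Rounds of Sampling

**Theorem 3** *Let $A\in\mathbb R^{m\times n}$ and $0<\epsilon,\delta<1$. Let $C$ be produced by $t$ rounds of* SelectColumnsMultiPass, *with $c\ge2(k+\log(1/\delta))/(\beta\epsilon^2)$ columns per round. Then, with probability at least $1-t\delta$,*

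$$\|A-CC^+A\|_F\le\frac1{1-\epsilon}\|A-A_k\|_F+\epsilon^t\|A\|_F. \tag{8}$$

*Proof:* Condition on the rounds before round $\ell$, and let $P$ be the projection onto the span of their columns, so that $E_\ell=(I-P)A$. Let $Z$ consist of the columns of $E_\ell$ with the indices drawn in round $\ell$. These are the components of the new columns orthogonal to the old span. The new projection is therefore $P+ZZ^+$, and $E_{\ell+1}=E_\ell-ZZ^+E_\ell$.

Apply Theorem 2 to $E_\ell$ with $B=(I-P)A_k$. Since $\|E_\ell-B\|_F\le\|A-A_k\|_F$, with probability at least $1-\delta$ we have

$$\|E_{\ell+1}\|_F\le\|A-A_k\|_F+\epsilon\|E_\ell\|_F .$$

With probability at least $1-t\delta$, this holds for all $\ell=1,\dots,t$. Iterating from $E_1=A$ to $E_{t+1}=A-CC^+A$ and summing the geometric series gives (8). ◇

## 3 Analysis and Discussion of the Tensor Approximation

Section 3.1 passes from matrices to tensors by the telescoping step of [7]. Section 3.2 contains remarks that are not needed for the proof.

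### 3.1 Proof of Theorem 1

Let $P_i$ be the linear map $\mathcal X\mapsto\mathcal X\times_iC_{[i]}C_{[i]}^+$. It projects the columns of an unfolding, so it does not increase the Frobenius norm. The identity $I-P_d\cdots P_1=\sum_{i=1}^dP_d\cdots P_{i+1}(I-P_i)$ then gives

$$\|\mathcal A-\tilde{\mathcal A}\|_F\le\sum_{i=1}^d\|(I-P_i)\mathcal A\|_F=\sum_{i=1}^d\|A_{[i]}-C_{[i]}C_{[i]}^+A_{[i]}\|_F .$$

For (3), bound the $i$-th term by Theorem 2 with $B=(A_{[i]})_{k_i}$. For (4), bound it by Theorem 3 with $k=k_i$. In each case, a union bound over the $d$ modes completes the proof. ◇

### 3.2 Remarks on the Main Result

**Remark:** It matters that (5) and (8) concern unsquared norms. At the stated sample size, Theorems 2 and 3 of the report [7] bound the *squared* error, with additive terms $\epsilon\|A\|_F^2$ and $\epsilon^t\|A\|_F^2$. Taking square roots yields $\sqrt\epsilon$ and $\epsilon^{t/2}$, whereas (3) and (4) assert $\epsilon$ and $\epsilon^t$. The proof above gives the asserted powers directly.

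**Remark:** The sample size in Theorem 2 is optimal up to an absolute constant when $k\ge2$, $\epsilon\le1/4$, and $\delta\le1/2$. Let $A=B$ have $k$ orthogonal nonzero columns: one of squared length $1-4\epsilon^2$, and $k-1$ short ones of squared length $4\epsilon^2/(k-1)$. Give each short column probability $4\beta\epsilon^2/(k-1)$ and the long column the rest. This distribution is admissible, and (5) requires that at least $3(k-1)/4$ short columns be drawn. Success with probability $1-\delta$ then has two consequences.

- The expected number of short draws is $4\beta\epsilon^2c$, so Markov's inequality forces $c\ge3(k-1)/(32\beta\epsilon^2)$.
- The probability of drawing no short column is $(1-4\beta\epsilon^2)^c\ge e^{-8\beta\epsilon^2c}$, which forces $c\ge\log(1/\delta)/(8\beta\epsilon^2)$.

**Remark:** For $d=2$ the approximation is $CC^+AR^+R$, where $C$ holds sampled columns and $R$ holds sampled rows. The CUR bounds in Theorem 4 of [7] therefore also hold under the weaker hypothesis (2).

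## 4 Connections with Earlier Analyses of Column Selection

The reductions in Sections 2.2 and 3.1 are routine and follow [7, 12]. The substance of the theorem is the bound for one round, and that is where the proofs differ.

Drineas and Mahoney [7] take their one-round bound from Drineas, Kannan, and Mahoney [6]; see also the exposition in [11]. There the sampled columns are rescaled to form a matrix $\hat C$. A variance computation and a martingale concentration inequality show that $\hat C\hat C^T$ is close to $AA^T$. Matrix perturbation theory then turns this into a statement about the top singular vectors of $\hat C$. The proof of Theorem 2 replaces this whole chain.

The shortest earlier route we know uses the method of Frieze, Kannan, and Vempala [10], in the adaptive form given by Deshpande, Rademacher, Vempala, and Wang [3]. One builds importance-weighted unbiased estimators of the top $k$ scaled singular vectors, bounds their variances, and assembles from them a rank-$k$ matrix in the span of the sample. This bounds the expected squared error. A separate amplification step then cuts each round into about $\log(1/\delta)$ independent blocks and applies Markov's inequality to each. This route also gives the powers of $\epsilon$ in (3) and (4), using on the order of $k\log(1/\delta)/(\beta\epsilon^2)$ columns.

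The present proof constructs no estimator and no approximating matrix. It never reweights a column, and it uses nothing about $A_k$ except its rank. Because the quantities $X_s$ lie in $[0,1]$, the tail bound comes from a single exponential moment with no division into blocks. This is also why $k$ and $\log(1/\delta)$ are added rather than multiplied. The two earlier methods do give something that ours does not, namely a good approximation of rank at most $k$ inside the sampled span, but Theorem 1 does not call for one.

The closest precedent for the geometry is the analysis of greedy reduced basis methods by Binev, Cohen, Dahmen, DeVore, Petrova, and Wojtaszczyk [1]. They use the count (6) to find a Gram–Schmidt vector with small projection onto a near-optimal subspace, and they deduce that the greedy error at that step is small. That deterministic idea is theirs. What is added here is (7): under length-squared sampling, the *conditional mean* of the squared projection controls the Frobenius error of the entire matrix. The last paragraph of the proof of Theorem 2 is the standard exponential comparison of a sum with its conditional means, as in Freedman [9].

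Other analyses also follow the sample one step at a time. Deshpande and Varadarajan [4] measure progress by angles to an optimal subspace. For randomly pivoted Cholesky and QR, where the probabilities are recomputed after every draw, Chen, Epperly, Tropp, and Webber [2] track the expected residual, while Epperly [8] and Divan and Gilles [5] use determinant identities.

## 5 Conclusion

Both parts of the Drineas–Mahoney theorem follow from the dimension count (6) and the elementary inequality (7). The same argument lowers the sample size to $2(k_i+\log(1/\delta))/(\beta\epsilon^2)$ columns per mode and round, which is the correct order for the one-round matrix bound.
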